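# How long does the mean field limit describe coalition building under external pressure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the merging and splitting model of Cecchin and Kolokoltsov [5], with the rates of their example, and ask for how long the $N$ small players follow the mean field limit, whatever the principal does. Estimates of Gronwall type stop at horizons of order $\log N$. We prove that the approximation holds on $[0,T_N]$, uniformly over all policies, if and only if $T_N\le N\exp(o(\sqrt{\log N}))$. Beyond this threshold an optimal control of the limit can be a bad control for the finite system. Time averaged rewards nevertheless converge uniformly in the horizon. The tools are a dissipative norm for integrated tails, martingale estimates and an anti-concentration inequality.

## 1 Introduction

This paper concerns a large population of players who form coalitions while a principal regulates the rates of merging and splitting. The model is due to Kolokoltsov [11]. Cecchin and Kolokoltsov [5] compared it with a controlled Smoluchowski equation on a fixed time interval, by the method of Gast, Gaujal and Le Boudec [9].

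In the example of [5] the principal has a single parameter $b\in[0,1]$, and the merging and splitting rates are
$$C_{ij}=b,\qquad F_{ij}=\frac{1-b}{i-1}.$$
We ask for how long she can rely on the limiting equation in this example.

The bounds in [5] grow exponentially with the horizon $T$, and bounds of that form are void beyond $T$ of order $\log N$. There is also an evident obstacle at $T$ of order $N$. By keeping $b=1$, the principal gathers all players in one coalition in mean time less than $N$, and from then on single jumps are macroscopic. Neither of these scales turns out to be the threshold.

For constant $b$ the example is Niwa's model of animal groups [15]. It has no detailed balance, and Degond, Liu and Pego [7] modified its splitting rule in order to analyze the deterministic equation. Convergence to equilibrium without detailed balance, for perturbations of constant kernels, is proved in [3]. Optimal control of the deterministic equation on a fixed horizon is treated in [16].

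Rates for the particle approximation of coagulation on bounded time intervals are given in [6]. The closest long time result that we know is by Kyprianou, Pagett and Rogers [12]. They obtain a time uniform estimate for uncontrolled clusters that shatter into singletons at a fixed positive rate, and their proof uses the contraction that this rate provides. In mean field control of diffusions, sharp rates are known on a fixed horizon [14], and horizon independent estimates in the linear quadratic case [1]. In our problem the principal may suspend all splitting for as long as she likes, and she may react to fluctuations.

Several ideas below are borrowed. Integrated tails were used to compare solutions of coagulation equations by Fournier and Laurençot [8], and weighted quadratic norms of primitives appear, for the constant kernel, in [4]. The log-normal behavior of repeated splitting goes back to Kolmogorov [10]; see also [2]. Lemma 4 uses the Mecke formula [13].

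### Contribution and structure of the paper

Our main result identifies the threshold $N\exp(o(\sqrt{\log N}))$. Here is an informal explanation. After merging for a time $T\gg N$, the true coalition has size $N$, while the equation predicts sizes of order $T$. Under pressure, the logarithm of the size of a given player's coalition descends like a random walk, and it has spread by $\sqrt{\log N}$ when it reaches zero. The offset $\log(T/N)$ is visible only if it is at least of that order. The main work is to show that no policy exposes the error sooner.

Section 2 describes the model. Section 3 states the results, derives their consequences for the optimization problem and exhibits a control for which the limit fails. Section 4 contains the proofs.

## 2 Model and assumptions

### 2.1 The state space

For a nonnegative sequence $x$ put
$$m(x)=\sum_k x_k,\qquad Q(x)=\sum_k k(k-1)x_k .$$
The state space $\mathcal S$ consists of those $x$ with $\sum_k kx_k=1$ and $Q(x)<\infty$. Functions on $\mathbb N=\{1,2,\dots\}$ are extended by zero to $l\le0$.

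**Notation 1.** For $x\in\mathcal S$ and $l\ge1$, let $R_x(l)=\sum_k (k\wedge l)\,x_k$.

If the members of each coalition are numbered, $R_x(l)$ is the fraction of players whose number is at most $l$. We have
$$R_x(1)=m(x),\qquad R_x(l)\le l\,m(x),\qquad 0\le 1-R_x(l)\le Q(x)/l. \tag{1}$$
Since $x_k=2R_x(k)-R_x(k-1)-R_x(k+1)$ and $\sum_{k\ge n}x_k\le1/n$, for every $n\ge1$,
$$\|x-y\|_{\ell^1}\le 4\sum_{l\le n}|R_x(l)-R_y(l)|+\frac2n. \tag{2}$$

For $0\le\varepsilon\le1$ let $\mathcal H_\varepsilon$ be the Hilbert space with norm
$$\|\varphi\|_\varepsilon^2=\sum_{l\ge1}\omega_l\,\varphi(l)^2,\qquad \omega_l=(l\vee2)^{\varepsilon-1}.$$
Then $\|\varphi\|_0\le\|\varphi\|_\varepsilon$, and the Cauchy–Schwarz inequality gives
$$\sum_{l\le n}|\varphi(l)|\le 2n\|\varphi\|_\varepsilon. \tag{3}$$

### 2.2 System of small players

There are $N\ge2$ players, and $NX_k(t)$ is the number of coalitions of size $k$. We call $u=1-b$ the *pressure*. The transitions are as follows:

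- each unordered pair of distinct coalitions merges at rate $2b/N$;
- each coalition of size $k\ge2$ splits at rate $u$ into parts of sizes $j$ and $k-j$, with $j$ uniform in $\{1,\dots,k-1\}$.

This is the example of [5] with scaling parameter $h=1/N$. That scaling is not covered by hypothesis (H6) of [5], and we use none of the estimates proved there.

### 2.3 Limiting system

The Smoluchowski equation is
$$\dot x_k=b\Big(\sum_{j<k}x_jx_{k-j}-2m(x)x_k\Big)+u\Big(\sum_{i>k}\frac{2x_i}{i-1}-x_k\mathbf 1_{k\ge2}\Big). \tag{4}$$
Its right hand side is locally Lipschitz for the norm $\sum k^2|x_k|$. It preserves positivity and mass, and gives $\dot Q\le2b$. Hence every measurable control yields a unique global solution in $\mathcal S$. Summing over $k$,
$$\dot m=-bm^2+u(m-x_1). \tag{5}$$
The term $x_1$, omitted in [5], is present because singletons cannot split. The problem therefore does not reduce to one dimension.

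### 2.4 Controlled systems

**Notation 2.** A *policy* $\pi$ is any predictable process $b_t\in[0,1]$. An *action function* $\alpha$ is a deterministic measurable one.

Policies may depend on the whole past, and they include the discrete time policies of [5]. Since the horizon will grow, we average the running reward:
$$V^N_{\pi,T}=\mathbb E\Big[\frac1T\int_0^TB(X(t),b_t)\,dt+V_0(X(T))\Big].$$
Let $v_{\alpha,T}$ be the same expression for the solution of (4) under $\alpha$. The optimal values are $V^N_T=\sup_\pi V^N_{\pi,T}$ and $v_T=\sup_\alpha v_{\alpha,T}$.

### 2.5 Assumptions in the model

- **(H1)** Both systems start from the same deterministic state $X(0)$, and $Q(X(0))\le q$ with $q$ independent of $N$.
- **(H2)** $B$ and $V_0$ are bounded, continuous, and Lipschitz in $x$ for the $\ell^1$ norm, uniformly in $b$.

A population of singletons satisfies (H1) with $q=0$. Constants $C$ depend only on $q$ and, where these occur, on the rewards.

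## 3 Mean field convergence

Given a policy, let $x(t)$ be the solution of (4) driven by the realized control $(b_t)$. This is the second auxiliary system of [5, 9]. The worst errors that the principal can produce up to time $T$ are
$$\mathcal D_N(T)=\sup_\pi\mathbb E\sup_{t\le T}\|X(t)-x(t)\|_{\ell^1},\qquad \mathcal M_N(T)=\sup_\pi\mathbb E\sup_{t\le T}|m(X(t))-m(x(t))|.$$
Both are nondecreasing in $T$, and $\mathcal M_N\le\min(1,\mathcal D_N)$. We write $r_t=R_{X(t)}-R_{x(t)}$, and $\Phi$ for the standard normal distribution function.

### 3.1 Main results

**Theorem 1.** *Assume (H1). For a sequence of horizons $T_N$ put*
$$c_N=\frac{\log^+(T_N/N)}{\sqrt{\log N}}.$$
*Then $\mathcal D_N(T_N)\to0$ if and only if $c_N\to0$. If $c_N\to c<\infty$, then*
$$2\Phi(c/2)-1\le\liminf_N\mathcal M_N(T_N)\le\limsup_N\mathcal M_N(T_N)\le204\,c. \tag{6}$$
*If $c_N\to\infty$, then $\mathcal M_N(T_N)\to1$.*

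Inside the critical window the error in the number of coalitions is thus of order $\min(c,1)$. We do not determine its exact limit there.

The second result removes the exponential factor from the error bound. It also shows that, at each given time, the approximation stays good if the pressure is bounded below. This covers Niwa's uncontrolled model.

**Theorem 2.** *Under (H1), for every policy and every $T$,*
$$\mathbb E\sup_{t\le T}\|r_t\|_0^2\le C\,\frac{1+T}{N}. \tag{7}$$
*If the policy satisfies $u_t\ge\delta>0$ for all $t$, then*
$$\sup_{t\ge0}\mathbb E\|r_t\|_0^2\le \frac{C\log N}{\delta N}. \tag{8}$$

The third result says that, on any horizon, the principal can make the limit fail only for a vanishing fraction of the time. Its exponent is not claimed to be optimal.

**Theorem 3.** *Under (H1), for every policy and every $T\ge1$,*
$$\frac1T\,\mathbb E\int_0^T\|X(t)-x(t)\|_{\ell^1}\,dt\le C\Big(\frac{\log N}{N}\Big)^{1/7}.$$

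### 3.2 Constructing an optimal policy

**Corollary 1.** *Assume (H1), (H2) and $T\ge1$. Put*
$$\eta=C\big[(\log N/N)^{1/7}+\mathcal D_N(T)\big],$$
*where the term $\mathcal D_N(T)$ is omitted if $V_0=0$. Then $|V^N_T-v_T|\le\eta$. An action function that is $\delta$-optimal for the limit is $(\delta+2\eta)$-optimal for the $N$ players, among all policies.*

*Proof.* By Theorem 3 and (H2), under any policy the expected rewards of $X$ and $x$ differ by at most $\eta$. Each realization of $(b_t)$ is an action function, so the reward of $x$ is at most $v_T$. Hence $V^N_T\le v_T+\eta$. Each action function $\alpha$ is also a policy, and $V^N_{\alpha,T}\ge v_{\alpha,T}-\eta$. Both claims follow. ∎

In particular, without a final reward the values converge uniformly over all horizons $T\geq 1$.

### 3.3 Example

One switch suffices to break the approximation.

**Proposition 1.** *Assume (H1) and $c_N\to c\in(0,\infty)$. Let $a_N\to a\in\mathbb R$ and $\tau_N=2\log N+2a_N\sqrt{\log N}$. Take $b=1$ up to time $T_N-\tau_N$ and $b=0$ afterwards. Then*
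$$m(x(T_N))\to\Phi(a-c),\qquad \liminf_N\mathbb E\,m(X(T_N))\ge\Phi(a).$$

Now start from singletons and take $B=0$ and $V_0=-(m-\frac12)^2$, a reward of the kind considered in [5]. By Proposition 1 and the intermediate value theorem, we can choose $a_N\to c$ such that $m(x(T_N))=\frac12$ for large $N$. This action function is exactly optimal for the limit. By Jensen's inequality, its value for the $N$ players is at most $-(\Phi(c)-\frac12)^2+o(1)$.

On the other hand $V^N_{T_N}\to0$. Indeed, the principal can keep the singletons unchanged with $b=0$ and let them merge during the last unit of time. Then $m(x(T_N))=\frac12$, and (7) applies with $T=1$. So beyond the threshold of Theorem 1, optimal action functions need not be asymptotically optimal.

## 4 Proofs of convergence

The *drift* of a process is the time density of its compensator. The symbol $\sum^*$ denotes a sum over the possible jumps of $X$, weighted by their rates. Unless an argument is shown, $Q$ means $Q(X(t))$.

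We use the following consequence of optional stopping. If $Y\ge0$ has drift at most $g_t\ge0$, then
$$\mathbb P\Big(\sup_{t\le T}Y_t\ge\lambda\Big)\le\frac1\lambda\Big(Y_0+\mathbb E\int_0^Tg_t\,dt\Big). \tag{9}$$

### 4.1 Equation for the error

Consider independent trials numbered $2,3,\dots$, where trial $k$ succeeds with probability $2/k$. Let $P(l,\cdot)$ be the law of the number of the first successful trial after $l$. Then $P(1,2)=1$, and
$$P\mathbf 1_{(k,\infty)}(l)=\frac{l(l-1)}{k(k-1)}\quad(k\ge l\vee2),\qquad P(l,k)=\frac{2l(l-1)}{k(k-1)(k-2)}\quad(k>l\ge2). \tag{10}$$
Let $S_j\varphi(l)=\varphi(l-j)$, and put
$$d_{ij}(l)=i\wedge l+j\wedge l-(i+j)\wedge l=i\wedge l-i\wedge(l-j)^+ .$$

**Lemma 1.** *Let $M$ be the compensated sum of the jumps of $R_X$. Then*
$$dr_t=\mathcal L_tr_t\,dt+\gamma_t\,dt+dM_t,\qquad r_0=0, \tag{11}$$
*where*
$$\mathcal L_t=b\sum_j(X_j+x_j)(S_j-I)+u(P-I),\qquad \gamma_t=\frac bN\sum_iX_i\,d_{ii}.$$

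*Proof.* Summing the tails in (10) gives
$$\sum_iP(l,i)(k\wedge i)=\begin{cases}k,&k\le l+1,\\[2pt] 2l-\dfrac{l(l-1)}{k-1},&k\ge l+1.\end{cases} \tag{12}$$
For $k\ge2$ this equals $\frac2{k-1}\sum_{j<k}j\wedge l$, and for $k=1$ it equals $k\wedge l$. So in both systems splitting contributes $u(P-I)R$ to the drift of $R$.

A merger of sizes $i$ and $j$ changes $R_X$ by $-d_{ij}/N$. Thus merging contributes $-b\sum_{i,j}X_iX_jd_{ij}+\gamma$ to the drift of $R_X$, and $-b\sum_{i,j}x_ix_jd_{ij}$ to that of $R_x$. By the symmetry of $d_{ij}$ and its second expression,
$$\sum_{i,j}(X_iX_j-x_ix_j)d_{ij}=\sum_j(X_j+x_j)\sum_i(X_i-x_i)d_{ij}=\sum_j(X_j+x_j)(r-S_jr).\qquad∎$$

### 4.2 Dissipativity of the drift

**Lemma 2.** *For $0\le\varepsilon\le1$ the operator $\mathcal L_t$ is bounded on $\mathcal H_\varepsilon$, and $2\langle\varphi,\mathcal L_t\varphi\rangle_\varepsilon\le-\mathcal E_t(\varphi)$, where*
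$$\mathcal E_t(\varphi)=\frac\varepsilon3\,u\,\|\varphi\|_\varepsilon^2+b\sum_j(X_j+x_j)\|\varphi-S_j\varphi\|_\varepsilon^2 .$$

*Proof.* The weights are nonincreasing, so $S_j$ is a contraction. Therefore
$$2\langle\varphi,S_j\varphi-\varphi\rangle_\varepsilon\le-\|\varphi-S_j\varphi\|_\varepsilon^2 .$$

For $k\ge3$, the numbers $p_l=\frac{2(l-1)}{(k-1)(k-2)}$, $2\le l<k$, form a probability distribution with mean $2k/3$. By Jensen's inequality,
$$\sum_{l\ge2}\omega_lP(l,k)=\frac1k\sum_lp_l\,l^\varepsilon\le\Big(\frac23\Big)^{\varepsilon}\omega_k\le\Big(1-\frac\varepsilon3\Big)\omega_k .$$
Together with $\omega_1=\omega_2$, this shows that $P$ is a contraction.

In $2\langle\varphi,P\varphi\rangle_\varepsilon$ we use $2\varphi(l)\varphi(k)\le\varphi(l)^2+\varphi(k)^2$ for $l\ge2$, and $2\varphi(1)\varphi(2)\le\frac32\varphi(1)^2+\frac23\varphi(2)^2$ for $l=1$. This gives
$$2\langle\varphi,P\varphi-\varphi\rangle_\varepsilon\le-\frac{\omega_1}2\varphi(1)^2-\frac{\omega_2}3\varphi(2)^2-\frac\varepsilon3\sum_{k\ge3}\omega_k\varphi(k)^2\le-\frac\varepsilon3\|\varphi\|_\varepsilon^2.\qquad∎$$

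From now on we fix $\varepsilon=1/\log_2(2N)$, so that $(2N)^\varepsilon=2$, and drop it from the norm and the scalar product.

### 4.3 Bounds for the jumps

Let $\Delta$ be a jump of $R_X$ and $\Delta Q$ the simultaneous jump of $Q$. A merger of sizes $i$ and $j$ has $\Delta Q=2ij/N$, and the reverse splitting has $\Delta Q=-2ij/N$. Hence
$$\sum\nolimits^*_{\rm merge}\Delta Q\le2b,\qquad \sum\nolimits^*_{\rm split}|\Delta Q|=u\sum_{k\ge2}\frac{k(k+1)}3X_k\in\Big[\frac{uQ}3,\,uQ\Big]. \tag{13}$$
Since $2ij\le i^2+j^2$, every jump satisfies $|\Delta Q|\le Q+1$, with $Q$ taken before the jump.

**Lemma 3.** *Put $w=2b+uQ$. Then*
$$\|\Delta\|^2\le\frac{Q+1}N,\qquad \sum\nolimits^*\|\Delta\|^2\le\frac wN,\qquad \mathbb E\int_0^Tw\,dt\le3q+8T.$$
*Moreover $\|\gamma\|\le\sqrt2\,b/N$ and $|\langle r,\gamma\rangle|\le4b/N$.*

*Proof.* We have $0\le d_{ij}(l)\le l$, and $d_{ij}(l)=0$ for $l\ge i+j$. Telescoping gives $\sum_ld_{ij}(l)=ij$. For $i,j\le N$ we have $\omega_l\le2/l$ on the support of $d_{ij}$, so
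$$\|d_{ij}\|^2\le2ij,\qquad \sum_l\omega_l\,d_{ii}(l)\le4i .$$
As $\sum_i iX_i=1$ and $|r(l)|\le1$, the bounds on $\gamma$ follow.

We also get $\|\Delta\|^2\le|\Delta Q|/N$, which with (13) gives the first two bounds. Finally, $Q\ge0$ has drift at most $2b-uQ/3$, so $\mathbb E\int_0^TuQ\,dt\le3q+6T$. ∎

### 4.4 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* By Lemmas 1–3,
$$\|r_t\|^2+\int_0^t\mathcal E_s(r_s)\,ds\le\frac{8t}N+J_t+2\int_0^t\langle r_{s-},dM_s\rangle, \tag{14}$$
where $J_t=\sum_{s\le t}\|\Delta_s\|^2$ and $\mathbb EJ_T\le(3q+8T)/N$.

By (1), $r^*=\sup_{t\le T}\|r_t\|$ is a bounded random variable. By the Burkholder–Davis–Gundy inequality, the expected supremum of the last term in (14) is at most
$$C\,\mathbb E\big[r^*J_T^{1/2}\big]\le\tfrac12\mathbb E(r^*)^2+C\,\mathbb EJ_T .$$
This proves (7).

By Lemmas 2 and 3 and (13), the process $Y=\|r\|^2+6Q/N$ has drift at most
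$$-\frac\varepsilon3u\|r\|^2+\frac{22b-uQ}N\le-\frac{\varepsilon u}6\,Y+\frac{22}N .$$
If $u\ge\delta$, it follows that $\mathbb EY_t\le6q/N+132/(\varepsilon\delta N)$, which gives (8). ∎

*Proof of Theorem 3.* Fix $t$, and let $z=\|X(t)-x(t)\|_{\ell^1}$. Then $z\le\sum_j(X_j+x_j)\le2$. Suppose $z>0$ and take $n=\lceil4/z\rceil\le6/z$ in (2). This gives $z\le8\sum_{l\le n}|r(l)|$, and then (3) gives $z^2\le96\|r\|$.

For any $j$ we can write $r(l)=\sum_{i\ge0}(r-S_jr)(l-ij)$. By (3), $|r(l)|\le2n\|r-S_jr\|$ for $l\le n$, and hence $z^3\le576\|r-S_jr\|$. Since $u+b=1$,
$$\mathcal E_t(r_t)\ge C^{-1}(\varepsilon uz^4+bz^7)\ge C^{-1}\varepsilon z^7 .$$
Taking expectations in (14), we obtain $\mathbb E\int_0^Tz^7dt\le C(1+T)/(\varepsilon N)$. Jensen's inequality concludes the proof. ∎

### 4.5 Spreading under pressure

Fix a realization of $(X,x,b)$, and let $U_{s,t}$ be the solution operator of $\dot\varphi=\mathcal L_t\varphi$. It is a nonnegative matrix with row sums at most one. By Lemma 2 it is a contraction of $\mathcal H_\varepsilon$.

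The next lemma says that an error confined to a band of large sizes has little effect on small sizes, however merging and splitting are alternated.

**Lemma 4.** *For every realization, all $s\le t$, and all integers $A\ge2$ and $n,l\ge1$,*
$$U_{s,t}\mathbf 1_{(A,\,2^nA]}(l)\le\frac{3n}{\sqrt{\log A}}+\frac l{\sqrt A}.$$

*Proof.* Place letters on $[s,t]$ according to independent Poisson processes: the letter $P$ with intensity $u$, and the letter $S_j$ with intensity $b(X_j+x_j)$. Let $W$ be their product, with later letters to the left. Then $U_{s,t}=\mathbf EW$, where $\mathbf E$ refers to this auxiliary randomness. The number $\nu$ of letters $P$ is Poisson with mean $\tau=\int_s^tu_v\,dv$.

*Case $\tau\le\frac12\log A$.* The function $\iota(l)=l$ satisfies $S_j\iota\le\iota$. Letting $k\to\infty$ in (12) gives $P\iota=2\iota$. Hence
$$U_{s,t}\mathbf 1_{(A,\infty)}(l)\le\frac lA\,\mathbf E2^\nu=\frac{le^\tau}A\le\frac l{\sqrt A}.$$

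*Case $\tau>\frac12\log A$.* Let $\mathcal C$ be the set of nondecreasing functions from $\mathbb N$ to $[0,1]$. Write $P\varphi(l)=\mathbf E\varphi(l+G_l)$, where
$$\mathbf P(G_l>k)=\prod_{i=1}^k\Big(1-\frac2{l+i}\Big).$$
Thus $G_l$ is stochastically increasing in $l$. It follows that $P$, like each $S_j$, preserves $\mathcal C$, and that
$$PS_j\varphi\ge S_jP\varphi\qquad(\varphi\in\mathcal C). \tag{15}$$
Indeed, for $l>j$ this reads $\mathbf E\varphi(l-j+G_l)\ge\mathbf E\varphi(l-j+G_{l-j})$, and for $l\le j$ the right side vanishes.

Form $W^+$ by inserting one more letter $P$ at an independent time with density $u/\tau$. Moving this letter to the right end by (15) gives $W^+\varphi\ge WP\varphi$ for $\varphi\in\mathcal C$.

The enlarged configuration has density $\nu/\tau$ with respect to the original one. This is the Mecke formula: $\mathbf P(\nu+1=k)=\frac k\tau\mathbf P(\nu=k)$, and given their number the points are independent with density $u/\tau$. Since $0\le W\varphi\le1$, we conclude that pointwise
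$$U_{s,t}(P-I)\varphi\le\mathbf E\Big[\Big(\frac\nu\tau-1\Big)W\varphi\Big]\le\frac12\,\mathbf E\Big|\frac\nu\tau-1\Big|\le\frac1{2\sqrt\tau}.$$

For $\varphi=\mathbf 1_{(2k,\infty)}$, formula (10) gives $(P-I)\varphi\ge\frac14\mathbf 1_{(k,2k]}$. Therefore
$$U_{s,t}\mathbf 1_{(k,2k]}\le\frac2{\sqrt\tau}\le\frac3{\sqrt{\log A}}.$$
Summing over $k=A,2A,\dots,2^{n-1}A$ completes the proof. ∎

### 4.6 Horizons longer than $N$

In this subsection $c_N\to c<\infty$. Put
$$L=\max(T_N/N,\ \log^2N),\qquad T=NL\ge T_N,\qquad K=N/L^6 .$$
Then $\log L/\sqrt{\log N}\to c$. We take $N$ so large that $L\ge6$ and $K\ge1$. The amount of recent merging is measured by the solution of
$$\dot\theta=b-\frac u6\,\theta,\qquad\theta_0=0,$$
which satisfies $0\le\theta_t\le T$ on $[0,T]$.

We shall show that when $\theta\ge K$, nearly all players of both systems are in very large coalitions. We shall also show that the noise produced while $\theta<K$ is negligible.

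**Lemma 5.** *Let $\rho=Q/(K+\theta)$. With probability tending to one, uniformly over policies, the following hold for all $t\le T$:*

*(a) if $\theta_t\ge K$, then $m(X(t))\le L^{44}/N$ and $m(x(t))\le L^{44}/N$;*

*(b) $\rho_t<L^4$.*

*Proof.* The drift of $m=m(X)$ is at most $-bm(m-1/N)+um$. Hence that of $\theta^6m$ is at most
$$b\theta^4\big[(6+\theta/N)\,\theta m-(\theta m)^2\big]\le\tfrac14T^4(6+L)^2\le T^4L^2 .$$
By (9), $\theta^6m\le T^5L^3$ on $[0,T]$ with probability at least $1-1/L$. By (5), the same bound holds surely for $m(x)$. Since $T^5L^3/K^6=L^{44}/N$, this gives (a).

A merger changes $Q^2$ by at most $(3Q+1)\Delta Q$, and a splitting by at most $-Q|\Delta Q|$. By (13), $Q^2$ has drift at most $2b(3Q+1)-uQ^2/3$. So the drift of $\rho^2$ is at most
$$\frac b{K+\theta}\,(6\rho+2-2\rho^2)-\frac{u\rho^2}3\Big(1-\frac\theta{K+\theta}\Big)\le\frac7K .$$
By (9), (b) fails with probability at most $(q^2+7L^7)/L^8$, which tends to zero. ∎

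Put $\chi_t=\mathbf 1\{\theta_t<K\}$, and define $\xi$ by
$$d\xi_t=\mathcal L_t\xi_t\,dt+\chi_t(\gamma_t\,dt+dM_t),\qquad\xi_0=0. \tag{16}$$

**Lemma 6.** *$\sup_{t\le T}\|\xi_t\|\to0$ in probability, uniformly over policies.*

*Proof.* Put $H=\|\xi\|^2$ and $\kappa=\varepsilon/3$. Let $\sigma$ be the first time at which $H\ge1$ or $\rho\ge L^4$. We estimate drifts before $\sigma$. At such times,
$$\chi=1\quad\text{implies}\quad Q+1\le2KL^4+1\le3N/L^2. \tag{17}$$

By Lemmas 2 and 3, $H$ has drift at most $-\kappa uH+3\chi w/N$. Its jumps satisfy
$$(\Delta H)^2\le\chi\,(8H+2\|\Delta\|^2)\|\Delta\|^2\le\chi\,(8H+6L^{-2})\|\Delta\|^2 .$$
Therefore $H^2$ has drift at most $-2\kappa uH^2+\chi\frac wN(14H+6L^{-2})$.

This bound has no negative term when $u=0$. To supply one we use the weight
$$\psi=\exp\big(-\kappa(\theta\wedge K)/K\big)\in[e^{-1},1],$$
which satisfies $\dot\psi/\psi\le-\kappa\chi b/K+\kappa u/6$ almost everywhere. The drift of $\psi H^2$ is then at most
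$$\psi\Big[-\kappa\Big(u+\frac{\chi b}K\Big)H^2+\chi\,\frac wN\,(14H+6L^{-2})\Big].$$

If $\chi=0$, this is nonpositive. If $\chi=1$, then (17) gives $w\le\frac{3N}{L^2}(u+b/K)$, so the drift is at most
$$\frac wN\,\sup_{y\ge0}\Big[-\frac{\kappa L^2}3\,y^2+14y+\frac6{L^2}\Big]\le\frac{153\,w}{\kappa NL^2}.$$
By (9) and Lemma 3, for $0<\delta\le1$,
$$\mathbb P\Big(\sup_{t\le T\wedge\sigma}H_t\ge\delta\Big)\le\frac{C(1+T)}{\delta^2\kappa NL^2}\le\frac{C\log N}{\delta^2L}\le\frac C{\delta^2\log N}.$$
Outside this event, $\sigma\le T$ is possible only if Lemma 5(b) fails. ∎

*Proof of the upper bounds in Theorem 1.* Put $A=\lfloor N/L^{45}\rfloor$, and let $n$ be the least integer with $2^nA\ge NL^2$. Then $\log A\sim\log N$ and $n=47\log_2L+O(1)$, so
$$\frac{3n}{\sqrt{\log A}}\to\frac{141\,c}{\log2}\le204\,c .$$
Fix $\delta>0$. We work on the event where Lemma 5(a) holds and $\sup_{t\le T}\|\xi_t\|\le\delta$. Its probability tends to one uniformly over policies. The rest of the argument is pathwise.

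Let $t\le T$. If $\theta<K$ on $[0,t]$, then $r_t=\xi_t$ by (11) and (16). Otherwise let $s$ be the last time in $[0,t]$ with $\theta_s\ge K$. Since $\chi=1$ on $(s,t]$,
$$r_t=\xi_t-U_{s,t}\xi_s+U_{s,t}r_s .$$

For $l\le A$, both $R_{X(s)}(l)$ and $R_{x(s)}(l)$ lie in $[0,1/L]$, by (1) and Lemma 5(a). For $l>2^nA$ we have $R_{X(s)}(l)=1$, and for large $N$
$$0\le1-R_{x(s)}(l)\le\frac{q+2T}{NL^2}\le\frac3L .$$
Thus $|r_s|\le3/L+\mathbf 1_{(A,2^nA]}$. Using (3), the contraction property of $U_{s,t}$ and Lemma 4, we obtain in both cases
$$|r_t(l)|\le4l\delta+\frac3L+\frac{3n}{\sqrt{\log A}}+\frac l{\sqrt A}.$$

Since $|r_t(l)|\le1$ always and $\delta$ is arbitrary, for each fixed $l$
$$\limsup_N\ \sup_\pi\mathbb E\sup_{t\le T_N}|r_t(l)|\le204\,c .$$
For $l=1$ this is the upper bound in (6). For $c=0$ it gives $\mathcal D_N(T_N)\to0$, by (2). ∎

### 4.7 Failure beyond the threshold

*Proof of Proposition 1.* Write $\tau=\tau_N$ and $s=T_N-\tau$. Let $Z$ be the Markov chain with generator $P-I$ started at $1$. After time $s$, both $R_x$ and $\mathbb ER_X$ solve $\dot\varphi=(P-I)\varphi$. Since $R_{X(s)}(l)=1$ for $l\ge N$,
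$$m(x(T_N))=\mathbf E\,R_{x(s)}(Z_\tau),\qquad \mathbb E\,m(X(T_N))\ge\mathbf P(Z_\tau>N). \tag{18}$$

The chain $Z$ visits the successful trials of Section 4.1 in order. So $Z_\tau>k$ exactly when $\nu>\beta_k$, where $\nu$ is Poisson with mean $\tau$, and $\beta_k$, independent of $\nu$, counts the successes among trials $2,\dots,k$. The mean and the variance of $\beta_k$ are both $2\log k+O(1)$. If $\log k\sim\log N$, the central limit theorem gives
$$\mathbf P(Z_\tau>k)=\Phi\Big(\frac{\tau-2\log k}{2\sqrt{\log N}}\Big)+o(1). \tag{19}$$
For $k=N$ this tends to $\Phi(a)$, which proves the second claim.

By (5) we have $m(x(s))\le1/s$, and also $Q(x(s))\le q+2s$. Hence, by (1), $R_{x(s)}(l)$ tends to $0$ uniformly for $l\le T_N/\log N$, and to $1$ uniformly for $l\ge T_N\log N$. At both of these levels the probability in (19) tends to $\Phi(a-c)$. The first claim now follows from (18). ∎

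*End of the proof of Theorem 1.* The lower bound in (6) is trivial for $c=0$. For $c>0$ it is Proposition 1 with $a=c/2$.

Since $\mathcal M_N$ is nondecreasing in the horizon, $\liminf\mathcal M_N(T_N)\ge2\Phi(c/2)-1$ along any subsequence on which $c_N\ge c>0$. As $\mathcal D_N\ge\mathcal M_N$, the convergence $\mathcal D_N(T_N)\to0$ forces $c_N\to0$. If $c_N\to\infty$, then $c$ can be taken arbitrarily large, so $\mathcal M_N(T_N)\to1$. ∎
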